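\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\Cech}{\check{\mathrm{C}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{When Can Persistent Homology Be Divided and Conquered?\\ Area and Volume Laws for the Merge Step}
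\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divide-and-conquer computation of persistent homology splits a point cloud into sub-regions and merges what is found in each. One hopes that the information needed for the merge grows with the area of the walls between the sub-regions, and not with their volume. We determine when this is so in the worst case. Let a finite subset of $[0,1]^D$ be split among $m$ congruent cubes, each of side at least a large constant times $\delta$. The machines holding the cubes write on a shared board until they can output the degree-$k$ persistence diagram over $\F$ with bottleneck error $\delta$. For fixed $D\ge2$ and $0\le k\le D-1$, we find the number of bits required for both the Vietoris--Rips and the \v{C}ech filtration. It is $m^{1/D}\delta^{-(D-1)}$, up to logarithmic factors, for connected components, for \v{C}ech features of degree $D-1$, and for Vietoris--Rips loops in the plane. In every other case it is $\Theta(\delta^{-D})$, which is the cost of sending a grid subsample of all the data. This lower bound is unconditional. It allows randomness and interaction, and it holds for every balanced, data-independent grouping of the cubes into two parts. In particular, voids in $\R^3$ can be merged cheaply for the \v{C}ech filtration but not for the Vietoris--Rips filtration. A memory lower bound follows for algorithms that read one sub-region at a time.
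\end{abstract}

\section{Introduction}\label{sec:intro}

Persistent homology summarizes the components, loops and voids of a point cloud in a \textit{persistence diagram} \citep{EH}. For large data sets, such as cosmological simulations, the computation does not fit in the memory of one machine. A natural response is to cut the domain into sub-regions and to treat them separately. Features inside a sub-region are then easy to find. The difficulty is the \textit{merge step}, which has to recover the features that cross the walls.

Li and Cisewski-Kehe \citep{LC} propose such a divide-and-conquer (DaC) method for the Vietoris--Rips (VR) filtration. They complete partial features along the walls, and their Projected Merge method joins these by cancelling their traces on the walls modulo two. Their guarantees concern samples from well-separated convex spheres. They report that DaC outperforms a clustering-based reduction \citep{Moitra} on planar data, and they leave open a projected merge for many sub-regions. These results raise a question that does not depend on any particular algorithm. \textit{For general data, is there a merge step that needs less information than a subsample of the whole data set?} At accuracy $\delta$, a grid subsample of $[0,1]^D$ takes on the order of $\delta^{-D}$ bits. The walls between $m$ cubes meet only on the order of $m^{1/D}\delta^{-(D-1)}$ grid cells. We say that a \textit{volume law} holds if the first amount is necessary, and that an \textit{area law} holds if the second suffices up to logarithmic factors.

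Many other methods distribute the computation. They partition the boundary matrix \citep{BKR}, use Mayer--Vietoris constructions \citep{LZ,YG,NM}, or combine partitioning with clustering \citep{MW}. Connectivity information can be distributed through merge trees \citep{MoWe}. The lower bounds closest to ours concern other resources. Edelsbrunner and Parsa \citep{EP} reduce matrix rank to the computation of Betti numbers. Kolbe and Mayr \citep{KM} extend this to approximate VR and \v{C}ech diagrams of finite metric spaces, which gives running-time bounds conditional on the hardness of rank. McCabe \citep{McCabe} bounds the size of approximate VR filtrations of general metric spaces. We know of no earlier unconditional bound on the information that spatial sub-regions must exchange.

We answer the question for both filtrations, in every fixed dimension $D\ge2$ and every degree $k\le D-1$; see Table~\ref{tab:main}. In the plane, an area-law merge exists for arbitrary data and for many sub-regions. In dimension three and above, no area-law merge exists for VR features of degree $1\le k\le D-1$, and subsampling is optimal in the worst case up to a constant factor.

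\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $k=0$ & $1\le k\le D-2$ & $k=D-1$\\
\midrule
VR, $D=2$ & area & -- & area\\
VR, $D\ge3$ & area & volume & \textbf{volume}\\
\v{C}ech, $D\ge2$ & area & volume & area\\
\bottomrule
\end{tabular}
\caption{Worst-case information needed by the merge step (Theorem~\ref{thm:main}).}
\label{tab:main}
\end{table}

The entry in bold is the least expected one. \v{C}ech voids are components of the complement of a union of balls, so tracking them is a connectivity problem. The same is true of VR loops in the plane \citep{CSEG}. We show that VR voids in $\R^3$ behave differently: a point cloud in a thin slab can encode the rank of an arbitrary matrix in its $H_2$ diagram, with one point for each entry. The algebraic input to the lower bound is the Fourier method of Sun and Wang \citep{SW} for the communication complexity of matrix singularity; see also \citep{CS,LSWW}.

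Section~\ref{sec:background} fixes the notation. Section~\ref{sec:methodology} gives an example, the model and the results. Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

\section{Background}\label{sec:background}

Homology is taken over $\F$. For $X\subset\R^D$ and $t>0$, the complex $\VR_t(X)$ consists of the finite subsets of $X$ of diameter less than $t$. The complex $\Cech_t(X)$ consists of the finite subsets whose open balls of radius $t/2$ have a common point. Thus
\begin{equation}\label{eq:sandwich}
\Cech_t(X)\subseteq\VR_t(X)\subseteq\Cech_{2t}(X).
\end{equation}
Let $X^a$ be the open $a$-neighborhood of $X$. The nerve theorem gives homotopy equivalences $\Cech_t(X)\simeq X^{t/2}$ that are compatible with the inclusions \citep{BKRR}.

For either filtration, the \textit{persistent Betti number} $\beta_k^{r,s}(X)$ is the rank of the map on $H_k$ from scale $r$ to scale $s\ge r$. A finite data set $Y$ has a persistence diagram $\mathbf D_k(Y)$, and $\beta_k^{r,s}(Y)$ counts its points $(b,d)$ with $b<r$ and $d\ge s$. Using non-strict inequalities in the definitions gives the same diagram.

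\subsection{Approximations of Persistent Homology}

Diagrams are compared in the bottleneck distance. Suppose that every point of $X$ is within $\zeta$ of a point of $X'$, and conversely. Then the persistence modules of $X$ and $X'$ are $2\zeta$-interleaved, for either filtration \citep{CSO}. In particular,
\begin{equation}\label{eq:stable}
\beta_k^{r-2\zeta,\,s+2\zeta}(X)\le\beta_k^{r,s}(X'),
\end{equation}
and for finite sets the diagrams are within distance $2\zeta$. We also use that the sublevel-set diagrams of two tame functions are within their uniform distance \citep{CEH}.

\section{Methodology}\label{sec:methodology}

\subsection{Illustrative example of the volume law}

Drill $N$ parallel tunnels through a slab in $\R^3$, and fill the rest of the slab with a grid of points. Add $N$ finely sampled closed curves that run across the tunnels. On its way out, curve $i$ passes under every tunnel. On its way back, it passes over tunnel $j$ if $M_{ij}=1$ and under it if $M_{ij}=0$. At a small scale the curves are the only loops. At a larger scale the slab is solid, and curve $i$ is homologous to the sum of the loops around the tunnels with $M_{ij}=1$. The number of loops that survive from one scale to the other is therefore $\rank M$.

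Now put a wall between the two middle tunnels. It cuts the curves in $2N$ points, which do not depend on $M$. Each side knows half of the columns of $M$, and finding the rank takes on the order of $N^2$ bits. A stack of $N$ slabs forces on the order of $N^3$ bits through a wall whose area is of order $N^2$.

\subsection{General framework}

Divide $[0,1]^D$ into $m=q^D$ congruent cubes $Q_1,\dots,Q_m$, where $q\ge2$. The data are an arbitrary finite set $Y\subset[0,1]^D$. Machine $l$ holds the part $Y_l$ in $Q_l$, and points on walls are assigned by a fixed rule.

In a \textit{protocol}, the machines take turns posting bits on a board that all of them can read. They may use shared randomness, any number of rounds and unlimited local computation. At the end, each machine outputs a multiset of birth--death pairs at no charge. A machine therefore need not transmit the features that it can settle alone. The protocol has \textit{error $\delta$} if, for every $Y$, with probability at least $2/3$, the union of the outputs is within bottleneck distance $\delta$ of $\mathbf D_k(Y)$. Its \textit{cost} is the largest total number of bits posted. Let $\mathrm{Cost}_k(m,\delta)$ be the least cost of a protocol with error $\delta$.

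The baseline is subsampling. Each machine posts one bit for each cell of a grid of mesh comparable to $\delta$, saying whether the cell is occupied. By stability,
\begin{equation}\label{eq:baseline}
\mathrm{Cost}_k(m,\delta)=\OO(\delta^{-D})\qquad\text{for } q\le1/\delta .
\end{equation}

\subsection{Theoretical Results}\label{sec:theory}

Throughout, constants depend only on $D$ and $k$, and $\delta$ is sufficiently small.

\begin{theorem}[Area and volume laws]\label{thm:main}
Fix $D\ge2$ and $0\le k\le D-1$. There is $c>0$ such that the following hold for $m=q^D$ with $2\le q\le c/\delta$.
\begin{enumerate}
\item[(a)] Suppose that $k=0$, or that the filtration is \v{C}ech and $k=D-1$, or that the filtration is VR and $(D,k)=(2,1)$. Then
\[
\Omega\big(m^{1/D}\delta^{-(D-1)}\big)\le\mathrm{Cost}_k(m,\delta)\le\OO\big(m^{1/D}\delta^{-(D-1)}\log^2(1/\delta)\big),
\]
and a deterministic protocol achieves the upper bound.
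\item[(b)] In all other cases, namely VR with $D\ge3$ and $k\ge1$, and \v{C}ech with $1\le k\le D-2$,
\[
\mathrm{Cost}_k(m,\delta)=\Theta(\delta^{-D}).
\]
\end{enumerate}
For the VR filtration with $D\ge4$, the conclusion of (b) also holds for every fixed $k\ge D$.
\end{theorem}

We call the cases in (b), together with those in the last sentence, the \textit{volume-law cases}. The next theorem shows that a different design of the sub-regions does not help. It covers every balanced division into two parts that is made from cubes of side at least $\delta/c$.

\begin{theorem}[Arbitrary partitions]\label{thm:partition}
Consider a volume-law case with $2\le q\le c/\delta$. Distribute the $m$ cubes between two machines in any way that does not depend on the data and gives each machine at least a third of them. Then every protocol with error $\delta$ has cost $\Omega(\delta^{-D})$. This remains true for data sets that have $\OO(1)$ points in every ball of radius $\delta$.
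\end{theorem}

These data sets have $n=\OO(\delta^{-D})$ points, so the machines must exchange $\Omega(n)$ bits. When $m$ is fixed, only $\OO(\delta^{-(D-1)})$ of the points lie within $\OO(\delta)$ of a wall.

\begin{corollary}[Memory]\label{cor:memory}
Consider a volume-law case with $2\le q\le c/\delta$. Suppose that a randomized algorithm with error $\delta$ makes $p$ passes over the sub-regions in one fixed order. It may use unlimited resources within a sub-region and may output pairs at any time, but it carries at most $S$ bits from each sub-region to the next. Then $pS=\Omega(\delta^{-D})$.
\end{corollary}

\begin{proof}
Give the first $\lfloor m/2\rfloor$ sub-regions to one machine and the rest to another. They simulate the algorithm with $2p-1$ messages of $S$ bits, and Theorem~\ref{thm:partition} applies.
\end{proof}

The geometric content of the lower bound is the existence of the following objects.

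\begin{definition}\label{def:crossbar}
A \textit{degree-$k$ crossbar} in $\R^d$ assigns to every $M\in\F^{N\times N}$, for every $N\ge2$, a set
\[
X(M)\subset[-1,N+2]^2\times[-\tfrac14,\tfrac14]^{d-2}
\]
with two properties.
\begin{enumerate}
\item[(i)] For $1\le i,j\le N$, the part of $X(M)$ in the open unit cube centered at $(j,i,0,\dots,0)$ depends on $M$ only through $M_{ij}$. The rest of $X(M)$ depends only on $N$.
\item[(ii)] There are constants $r,s,\eta$, independent of $N$ and $M$, with $0<\eta<r$, $r+\eta<s-\eta$ and $s+\eta<1/2$, such that
\[
\beta_k^{r',s'}(X(M))=\rank M\qquad\text{whenever }|r'-r|\le\eta\text{ and }|s'-s|\le\eta.
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:crossbar}
Degree-$k$ crossbars exist
\begin{enumerate}
\item[(a)] in $\R^{k+2}$ for both filtrations and every $k\ge1$;
\item[(b)] in $\R^3$ for the VR filtration and $k=2$;
\item[(c)] in $\R^4$ for the VR filtration and every $k\ge3$.
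\end{enumerate}
\end{theorem}

A crossbar in $\R^d$ is also one in $\R^D$ for $D\ge d$, so Theorem~\ref{thm:crossbar} covers all volume-law cases. It is proved in Appendix~\ref{app:crossbar}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:partition} and the lower bound in Theorem~\ref{thm:main}(a). Appendix~\ref{app:upper} proves the upper bound in Theorem~\ref{thm:main}(a). Theorem~\ref{thm:main}(b) follows from \eqref{eq:baseline} and Theorem~\ref{thm:partition}, by dividing the $m$ machines into two nearly equal groups.

\section{Discussion and Concluding Remarks}\label{sec:conclusion}

The results separate the settings of \citep{LC}. For planar data, such as their lake locations, the whole $H_1$ diagram can be merged from posts of nearly area-law size, with no assumption on the data. For three-dimensional data, no merge of VR loops or voids can have such a guarantee unless the data are restricted. This does not conflict with guarantees for separated convex spheres. It shows that some assumption is necessary. If voids are the features of interest, changing to the \v{C}ech filtration removes the obstruction.

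Several questions remain. First, the lower bounds are worst-case statements, and the hard data sets have many small features. We do not know the cost of the merge for a uniform sample at accuracies below its typical spacing, or for partitions chosen after seeing the data. Second, we do not classify the VR degrees $k\ge D$ when $D\in\{2,3\}$. Third, a factor $\log^2(1/\delta)$ separates the bounds in Theorem~\ref{thm:main}(a). Finally, our protocols are designed to minimize communication. We have not optimized or implemented their local computations.

\appendix

\section{Topological Preliminaries}\label{app:tools}

We use Quillen's \textit{fiber lemma} \citep[Theorem 10.5]{Bjorner}: a simplicial map is a homotopy equivalence if the preimage of every closed simplex is contractible. The first lemma replaces convex pieces by single vertices. Its proof adapts Hausmann's crushing argument \citep{Hausmann}.

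\begin{lemma}\label{lem:pieces}
Let $C_1,\dots,C_p\subset\R^d$ be disjoint, nonempty convex sets. Let $\N_t$ be the complex of those $\sigma\subseteq\{1,\dots,p\}$ for which there are points $x_i\in C_i$, $i\in\sigma$, at pairwise distances less than $t$. Sending each point of $C_i$ to $i$ gives homotopy equivalences $\VR_t(\bigcup_iC_i)\to\N_t$ that commute with the inclusions.
\end{lemma}

\begin{proof}
The maps are simplicial and commute with the inclusions. The preimage of $\sigma\in\N_t$ is $K=\VR_t(\bigcup_{i\in\sigma}C_i)$. Choose points $x_i$ as in the definition, and put $f_\lambda(x)=(1-\lambda)x+\lambda x_i$ for $x\in C_i$ and $\lambda\in[0,1]$.

Let $K'$ be a finite subcomplex of $K$. For some $\zeta>0$, all edges of $K'$ and all distances $|x_i-x_j|$ are at most $t-\zeta$. By convexity of the norm, $f_\lambda$ maps each simplex of $K'$ to a set of diameter at most $t-\zeta$. So $f_\lambda$ and $f_{\lambda'}$ are contiguous maps $K'\to K$ when $|\lambda-\lambda'|$ is small. The map $f_0$ is the inclusion, and the image of $f_1$ lies in one simplex. Thus every finite subcomplex is null-homotopic in $K$, and $K$ is contractible. The fiber lemma finishes the proof.
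\end{proof}

\begin{lemma}\label{lem:count}
Let $Y$ be finite, $0<\zeta<r$ and $s-r>2\zeta$. Suppose that $\beta_k^{r-\zeta,s+\zeta}(Y)=\beta_k^{r+\zeta,s-\zeta}(Y)=\beta$. Then every diagram at bottleneck distance less than $\zeta$ from $\mathbf D_k(Y)$ has exactly $\beta$ points with $b<r$ and $d\ge s$.
\end{lemma}

\begin{proof}
Take a matching of cost less than $\zeta$. Points with $b<r$ and $d\ge s$ are too far from the diagonal to be matched to it. Those of the approximate diagram are therefore matched to points counted by $\beta_k^{r+\zeta,s-\zeta}(Y)$. Conversely, the points counted by $\beta_k^{r-\zeta,s+\zeta}(Y)$ are matched to points with $b<r$ and $d\ge s$.
\end{proof}

\section{Matrix Rank as a Persistent Betti Number}\label{app:crossbar}

\subsection{Features of codimension at least two}

This construction lays out the idea of \citep{EP} on a grid. Linking is a familiar way to obtain hard instances in $\R^3$; see \citep{ABDGL}.

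\begin{proof}[Proof of Theorem~\ref{thm:crossbar}(a)]
Let $d=k+2$, $R=4d$ and $w=8R$. Use coordinates $(x,y,z)$ with $z\in\R^k$. Let $\Omega$ be the box $[0,w(N+1)]^2\times[-2R,2R]^k$ with the $N$ open tunnels $\{|x-wj|<R,\ \|z\|_\infty<R\}$, $1\le j\le N$, removed. For $1\le i,j\le N$ define
\begin{align*}
\Sigma_i&=[0,w(N+1)]\times\{wi\}\times[-2R,-R]\times[-R,R]^{k-1},\\
\Theta_{ij}&=[wj-R,wj+R]\times\{wi\}\times[-R,R]^k.
\end{align*}
The union of $\Sigma_i$ and the boxes $\Theta_{ij}$ with $M_{ij}=1$ is a comb-shaped $(k+1)$-ball. Its boundary $\Gamma_i$ is a $k$-sphere contained in $\Omega$, and as a chain
\[
\Gamma_i=\partial\Sigma_i+\sum_jM_{ij}\,\partial\Theta_{ij}.
\]
Put $X=(\Omega\cap\Z^d)\cup\bigcup_i\Gamma_i$. Changing $M_{ij}$ changes $X$ only inside $\Theta_{ij}$.

We claim that $H_k(X^a)\to H_k(X^b)$ has rank equal to $\rank M$ whenever $0<a\le1/2$ and $\sqrt d\le b\le R$.

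The set $X$ is a union of closed faces of the unit cubical lattice. Disjoint faces are at distance at least $1$, and pairwise intersecting faces have a common point. Hence these faces and their open $a$-neighborhoods have the same nerve, and $X\subset X^a$ is a homotopy equivalence. So the classes $[\Gamma_i]$ form a basis of $H_k(X^a)$.

Since $\Omega$ is a union of unit lattice cubes, $\Omega\subset X^b$. We have $\Sigma_i\subset\Omega$, and the sphere $\partial\Theta_{ij}$ slides along the wall of tunnel $j$ to $\partial\Theta_{1j}$. Thus $[\Gamma_i]=\sum_jM_{ij}[\partial\Theta_{1j}]$ in $H_k(X^b)$. The set $X^b$ avoids the $N$ lines $\{x=wj,\ z=0\}$. The complement of these lines retracts to $\R^{k+1}$ minus $N$ points, where the spheres $\partial\Theta_{1j}$ are independent. This proves the claim.

Let $0<r'\le1/2$ and $2\sqrt d\le s'\le R$. The claim gives $\beta_k^{r',s'}(X)=\rank M$ for the \v{C}ech filtration. By \eqref{eq:sandwich}, the VR number lies between the ranks of $H_k(\Cech_{r'})\to H_k(\Cech_{2s'})$ and $H_k(\Cech_{2r'})\to H_k(\Cech_{s'})$. Both equal $\rank M$. Take $(r,s,\eta)=(1/4,R/2,1/8)$, and divide all lengths by $w$.
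\end{proof}

\subsection{Vietoris--Rips voids in three dimensions}

There are no tunnels to link with in this case. Instead, we use slits whose cross-section has six points and spans an octahedral $2$-sphere in the VR complex. At the smaller scale, a slit can be closed by a single point placed at its left or right edge. At the larger scale, the two ways of closing it differ by the octahedron.

\begin{proof}[Proof of Theorem~\ref{thm:crossbar}(b)]
Fix a small constant $a>0$, and put $\eps=a^2/2$ and $I=[-4,10N+4]$. Add a row $0$ to $M$ with $M_{0j}=0$. The set $X$ is the union of the following disjoint convex \textit{pieces}.
\begin{itemize}
\item For $0\le j\le N$, the top and bottom \textit{strips}
\[
T_j=[10j+a,\,10j+10-a]\times I\times\{1\},\qquad B_j=[10j+a,\,10j+10-a]\times I\times\{-1\}.
\]
\item For $0\le i\le N$ and $1\le j\le N-1$, the \textit{plates}
\[
P_{ij}=[10j+1+\eps,\,10j+9-\eps]\times[10i-4,\,10i+4]\times\{0\}.
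\]
For $j\in\{0,N\}$ there is one long plate $P_j$, with $I$ as its second factor, and we set $P_{ij}=P_j$ for all $i$.
\item For $0\le i\le N$ and $1\le j\le N$, the \textit{door}
\[
e_{ij}=\begin{cases}(10j-a,\,10i,\,1-\eps)&\text{if }M_{ij}=0,\\(10j+a,\,10i,\,1-\eps)&\text{if }M_{ij}=1.\end{cases}
\]
\end{itemize}
Give $T_j$, $B_j$ and $P_{ij}$ the \textit{index} $j$. Give $e_{ij}$ the index $c(i,j)=j-1+M_{ij}$, so that it lies just below $T_{c(i,j)}$. Fix scales
\[
2-\eps<r'\le2<s'\le2+\eps,
\]
and let $\N_{r'}\subset\N_{s'}$ be the complexes of Lemma~\ref{lem:pieces}.

\medskip\noindent\textbf{Step 1: the edges.} For small $a$, the following pairs are at distance at most $2-\eps$, and so are edges at both scales:
\begin{itemize}
\item consecutive top strips, and consecutive bottom strips;
\item a plate and a strip whose indices differ by at most one;
\item the door $e_{ij}$ and each of $T_{j-1}$, $T_j$, $P_{i,j-1}$, $P_{ij}$ and $B_{c(i,j)}$.
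\end{itemize}
The pairs $\{T_j,B_j\}$, and the pairs $\{P_{ij},P_{i+1,j}\}$ with $1\le j\le N-1$, are at distance exactly $2$. They are edges of $\N_{s'}$ only.

There are no other edges. Indeed, $T_j$ and $B_{j\pm1}$ are at distance $\sqrt{4+8\eps}>2+\eps$. Plates of different indices are at distance at least $2+2\eps$. The door $e_{ij}$ is at distance $\sqrt{4a^2+(2-\eps)^2}=2+\eps$ from whichever of $B_{j-1},B_j$ is not $B_{c(i,j)}$. All remaining pairs are at distance at least $6$.

\medskip\noindent\textbf{Step 2: both complexes are flag.} Let $\sigma$ be a clique. If it contains a door $e_{ij}$, put $o=(10j,10i,0)$. Otherwise choose $1\le j\le N$ so that all indices in $\sigma$ lie in $\{j-1,j\}$, and put $o=(10j,y_0,0)$. Here $y_0=10i+5$ if $\sigma$ contains two plates, in rows $i$ and $i+1$; $y_0=10i$ if it contains one plate, in row $i$; and $y_0=0$ if it contains none.

In each piece of $\sigma$, take the point nearest to $o$. Relative to $o$, these points have the form
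\begin{equation}\label{eq:points}
(\pm a,0,\pm1),\qquad(\pm a,0,1-\eps),\qquad(\pm(1+\eps),\theta,0)\ \text{ with }\theta\in\{0,\pm1\},
\end{equation}
for strips, doors and plates respectively. If neither or both of two pieces are plates, their chosen points realize the distance between the pieces. If exactly one is a plate, the points are at distance at most $\sqrt{(1+\eps+a)^2+2}<2-\eps$. Hence $\sigma$ is a simplex.

\medskip\noindent\textbf{Step 3: the smaller scale.} In $\N_{r'}$, the plates and doors span a graph $G$. It consists of $N+1$ internally disjoint paths
\[
\gamma_i:\quad P_0,\ e_{i1},\ P_{i1},\ e_{i2},\ \dots,\ P_{i,N-1},\ e_{iN},\ P_N\qquad(0\le i\le N).
\]
Let $\N^+$ be the subcomplex spanned by $G$ and the top strips, and $\N^-$ the one spanned by $G$ and the bottom strips. No top strip is adjacent to a bottom strip, so $\N_{r'}=\N^+\cup\N^-$ and $\N^+\cap\N^-=G$.

For each simplex $\sigma$ of $G$, the bottom strips adjacent to all of $\sigma$ span a nonempty path $L_\sigma$, possibly a single vertex. Thus $\N^-$ is built from the path $B_0,\dots,B_N$ by attaching the joins $\sigma*L_\sigma$ along $\partial\sigma*L_\sigma$, in order of increasing $\dim\sigma$. All of these joins are contractible, so $\N^-$ is contractible. The same argument applies to $\N^+$. The Mayer--Vietoris sequence now gives
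\[
H_2(\N_{r'})\cong H_1(G)=\Big\{\sum_{i=0}^Nu_i\gamma_i:\ \sum_{i=0}^Nu_i=0\Big\}.
\]
So $u=(u_1,\dots,u_N)\in\F^N$ gives coordinates on $H_2(\N_{r'})$. The class $u$ is represented by $\xi=\xi^++\xi^-$, where $\xi^\pm$ is a $2$-chain in $\N^\pm$ with boundary $\sum_iu_i\gamma_i$.

\medskip\noindent\textbf{Step 4: the larger scale.} Let $\mathcal K$ be the flag complex on vertices $t_j,b_j,p_j$, $0\le j\le N$, in which two vertices are adjacent if their indices differ by at most one, except for the pairs
\[
\{t_{j-1},b_j\},\qquad\{b_{j-1},t_j\},\qquad\{p_{j-1},p_j\}.
\]
The vertices of indices $j-1$ and $j$ span an octahedral $2$-sphere $\mathcal K_j$. The complex $\mathcal K$ is the union of these spheres, and consecutive ones meet in the triangle $\{t_j,b_j,p_j\}$. So the $[\mathcal K_j]$ form a basis of $H_2(\mathcal K)$. The $j$th coordinate of a $2$-cycle is its coefficient on $\Delta_j=\{p_{j-1},t_j,b_j\}$, since this triangle lies only in $\mathcal K_j$.

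Define $\pi:\N_{s'}\to\mathcal K$ by $T_j\mapsto t_j$, $B_j\mapsto b_j$, $P_{ij}\mapsto p_j$ and $e_{ij}\mapsto t_{c(i,j)}$. It is simplicial by Step 1. Consider the preimage of a closed simplex. If it contains a door $e_{ij}$, then it contains $T_{c(i,j)}$, which is adjacent to $e_{ij}$ and to all other neighbors of $e_{ij}$. The link of the door is then a cone, and deleting the door preserves the homotopy type. After all doors are deleted, what remains is a simplex of strips, or the path formed by the plates of one index, or the join of the two. Each is contractible. By the fiber lemma, $\pi$ is a homotopy equivalence.

\medskip\noindent\textbf{Step 5: the map.} We find the coefficient of $\Delta_j$ in $\pi(\xi)$. A triangle of $\N_{r'}$ that maps onto $\Delta_j$ contains $B_j$, so it contains no top strip. Its other vertices are therefore a door of index $j$ and an adjacent plate of index $j-1$. Hence these triangles are exactly
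\[
\{P_{i,j-1},\,e_{ij},\,B_j\}\qquad\text{with }M_{ij}=1.
\]
Such a triangle does not lie in $\N^+$, and it is the only triangle of $\N^-$ that contains the edge $\{P_{i,j-1},e_{ij}\}$ of $\gamma_i$. Its coefficient in $\xi$ is therefore $u_i$. So the $j$th coordinate of $\pi(\xi)$ is $\sum_{i=1}^Nu_iM_{ij}$.

The map $H_2(\N_{r'})\to H_2(\N_{s'})$ is thus $u\mapsto uM$, and Lemma~\ref{lem:pieces} gives $\beta_2^{r',s'}(X)=\rank M$. Take $(r,s,\eta)=(2-\eps/2,\,2+\eps/2,\,\eps/4)$, and divide all lengths by $10$. The entry $M_{ij}$ affects only the point $e_{ij}$, so Definition~\ref{def:crossbar}(i) holds.
\end{proof}

\subsection{Higher degrees}

\begin{proof}[Proof of Theorem~\ref{thm:crossbar}(c)]
Place the preceding set in $\R^3\times\{0\}\subset\R^4$. Add the $2(k-2)$ rectangles $[0,10N+10]\times I\times\{v_\ell\}$, where
\[
v_\ell=(1+\eps)\Big(\cos\frac{\ell\pi}{k-1},\ \sin\frac{\ell\pi}{k-1}\Big),\qquad1\le\ell\le2k-3,\quad\ell\ne k-1.
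\]
They form $k-2$ antipodal pairs. The two rectangles of a pair are at distance $2+2\eps$, so they are not adjacent at either scale.

Given a simplex $\sigma$ of the old complex and its point $o$ from Step 2, choose in each new rectangle the point nearest to $o$. Consider the distances from this point to the points \eqref{eq:points} and to the chosen points of the non-antipodal rectangles. As $a\to0$, they converge to limits that are at most
\[
\max\Big\{\sqrt3,\ 2\cos\frac{\pi}{2k-2}\Big\}<2.
\]
For small $a=a(k)$, they are all less than $2-\eps$. So at both scales, the new complex is the join of the old one with the boundary of a cross-polytope, which is a sphere $S^{k-3}$. This join is a $(k-2)$-fold suspension. Its $H_k$ is naturally isomorphic to the old $H_2$. Divide all lengths by $10$ as before.
\end{proof}

\section{Lower Bounds for the Merge Step}\label{app:lower}

\subsection{The parity of a sum of ranks}

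The function $\psi$ below is the Fourier transform of the invertible matrices, which is the witness used in \citep{SW,LSWW}. We give the full argument because we need it for many matrices at once.

\begin{lemma}\label{lem:parity}
Two machines hold $A_1,\dots,A_J$ and $A_1',\dots,A_J'$ in $\F^{\nu\times\nu}$. A randomized protocol that announces the parity of $\sum_j\rank(A_j+A_j')$ with probability at least $2/3$ on every input uses at least $J\nu(\nu-1)/2-2$ bits.
\end{lemma}

\begin{proof}
Let $\psi(A)=\sum_{G\in\mathrm{GL}_\nu(\F)}(-1)^{\tr(GA)}$. It depends only on $\varrho=\rank A$, so
\[
\psi(A)=\psi_{\nu,\varrho}:=\sum_G(-1)^{G_{11}+\dots+G_{\varrho\varrho}}.
\]
Let $\varrho\ge1$. If $G_{1j}=1$ for some $j\ge2$, add the first such column to column $1$. This is an involution that reverses the sign of the term. The remaining matrices have first row $(1,0,\dots,0)$, so $\psi_{\nu,\varrho}=-2^{\nu-1}\psi_{\nu-1,\varrho-1}$. Also $\psi_{\nu,0}=|\mathrm{GL}_\nu(\F)|\ge2^{\nu(\nu-1)/2}$. By induction, $\psi(A)$ has sign $(-1)^{\rank A}$, and $|\psi(A)|\ge2^{\nu(\nu-1)/2}$.

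Put $\Psi(A_1,\dots,A_J)=\prod_j\psi(A_j)$. Its sign is given by the parity of the sum of the ranks. It is a sum of distinct characters of a group of order $v=2^{J\nu^2}$, so the symmetric matrix $(\Psi(A+A'))_{A,A'}$ has eigenvalues in $\{0,v\}$. The sum of its entries over any combinatorial rectangle is therefore at most $v^2$ in absolute value. The sum of the absolute values of all its entries is at least $v^22^{J\nu(\nu-1)/2}$.

Draw the input with probability proportional to $|\Psi(A+A')|$. For some value of the shared randomness, the protocol succeeds with probability at least $2/3$, so its answer has correlation at least $1/3$ with the sign of $\Psi$. With $b$ bits, it divides the inputs into at most $2^b$ rectangles on which the answer is constant. Hence $1/3\le2^{\,b-J\nu(\nu-1)/2}$.
\end{proof}

\subsection{The volume law}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Take a crossbar in $\R^D$ with constants $r,s,\eta$, and let $c\le\eta/4$. Choose a multiple $L$ of $q$ with $c/(2\delta)\le L\le c/\delta$, and rescale the domain to $[0,L]^D$. The allowed error is now at most $\eta/4$. Each unit cell belongs to one of the two machines.

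\medskip\noindent\textbf{Step 1: many lines of cells are shared.} Put $\gamma=1/(9D)$. Two independent uniform cells have different owners with probability at least $4/9$. Pass from one to the other by changing one coordinate at a time. It follows that, for some axis, two independent uniform cells on a uniform line parallel to that axis have different owners with probability at least $4\gamma$.

Call the lines parallel to this axis \textit{columns}. A column is \textit{good} if each machine owns at least $\gamma L$ of its cells. The probability above is less than $2\gamma$ on a column that is not good, and at most $1/2$ on a good one. So at least a fraction $4\gamma$ of the columns are good.

Choose a second axis, and divide the cells into $L^{D-2}$ \textit{layers} parallel to the two axes. Each layer has $L$ columns. At least $J=\lceil\gamma L^{D-2}\rceil$ layers have at least $\gamma L$ good columns. In each of $J$ such layers, we place a crossbar with $N=L-4$, so that its entries correspond to cells and its columns to columns. The other layers are left empty.

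\medskip\noindent\textbf{Step 2: the matrix in one layer.} Put $\nu=\lfloor\gamma L/4\rfloor$. For large $L$, we can select $2\nu$ columns of the matrix, in each of which both machines own at least $3\nu$ entries. Allot $\nu$ of them to each machine. For each selected column, consider the coordinate subspace of $\F^N$ given by the entries owned by the machine to which it is allotted.

A uniformly random linear map $U:\F^N\to\F^{2\nu}$ fails to be surjective on a given one of these subspaces with probability at most $2^{2\nu-3\nu}$. Since $2\nu2^{-\nu}<1$ for $\nu\ge3$, we can fix a map $U$ that is surjective on all of them.

Let the machines hold $A,A'\in\F^{\nu\times\nu}$. The first fills its $\nu$ columns with vectors, supported on its own entries, whose images under $U$ are the columns of $\binom{I}{A}$. The second does the same with $\binom{I}{A'}$. The other $N-2\nu$ columns are a fixed basis of $\ker U$. Each machine knows the entries in all of its own cells, and the resulting matrix satisfies
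\begin{equation}\label{eq:rank}
\rank M=N-2\nu+\rank\begin{pmatrix}I&I\\A&A'\end{pmatrix}=N-\nu+\rank(A+A').
\end{equation}

\medskip\noindent\textbf{Step 3: the data.} Do this in the $J$ layers with inputs $(A_j,A_j')$, obtaining matrices $M_j$. Let $X$ be the union of the $J$ crossbars. They are at distance at least $1/2>s+\eta$ from each other, so their persistent Betti numbers at the relevant scales add.

In each cell, the owner selects a maximal $\eta/8$-separated subset of the part of $X$ in that cell. By Definition~\ref{def:crossbar}(i), this needs no communication. The union $Y$ of these subsets has $\OO(1)$ points in each cell. Applying \eqref{eq:stable} in both directions gives
\[
\beta_k^{r',s'}(Y)=\sum_j\rank M_j\qquad\text{for }|r'-r|\le\eta/2\text{ and }|s'-s|\le\eta/2.
\]

Run the protocol on $Y$. By Lemma~\ref{lem:count} with $\zeta=\eta/2$, a correct output has exactly $\sum_j\rank M_j$ points with $b<r$ and $d\ge s$. Each machine posts the parity of the number of such points in its own output. By \eqref{eq:rank}, this reveals the parity of $\sum_j\rank(A_j+A_j')$. Lemma~\ref{lem:parity} shows that the cost is at least
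\[
J\nu(\nu-1)/2-\OO(1)=\Omega(L^D)=\Omega(\delta^{-D}).\qedhere
\]
\end{proof}

\subsection{The area is necessary}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Divide the machines into two groups in a checkerboard pattern. Measure lengths in units of $\lambda\delta$, for a large constant $\lambda$. If $c$ is small, each facet between two cubes contains $\Omega((q\delta)^{-(D-1)})$ sites at distance at least $10$ from each other and from the boundary of the facet. This gives $\Omega(q\delta^{-(D-1)})$ sites in total.

At each site, take orthonormal vectors $f_1,\dots,f_{k+1}$, with $f_1$ normal to the facet. Place data points at $\pm f_2,\dots,\pm f_{k+1}$ relative to the site. The two groups have private bits $x$ and $x'$ for the site, which say whether the points $f_1$ and $-f_1$ on their respective sides are present.

Let $k\ge1$ and $2\sqrt{k/(k+1)}<t<2$. For both filtrations, the simplices at a site are the subsets without an antipodal pair. So the site contributes $xx'$ to every persistent Betti number with both scales in this range. For $k=0$ and $2<t<3$, it contributes $x+x'-xx'$.

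For large $\lambda$, Lemma~\ref{lem:count} applies. With $\OO(1)$ more bits, the two groups learn $\sum xx'$ modulo $2$. The randomized communication complexity of the inner product modulo $2$ is linear in the length of the vectors \citep{CG}.
\end{proof}

\section{Merge Protocols that Meet the Area Law}\label{app:upper}

Choose a multiple $L$ of $q$ with $C/\delta\le L\le2C/\delta$, for a large constant $C$. Rescale the domain to $[0,L]^D$, so that the closed cubes $Q_l$ have integer side $\rho=L/q$. Each machine moves its points to the centers of their unit cells and discards duplicates. It now suffices to compute the diagram of the moved set, which we again call $Y$, with error $\OO(1)$. In particular, we may restrict to integer levels. We may assume that $Y$ is nonempty, at a cost of $m$ bits. We call an object \textit{public} if it can be computed from the board, and we write $\beta_0$ for the number of components.

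\subsection{Merging connected components}

The following lemma is in the spirit of distributed merge trees \citep{MoWe}. Let $Q_0$ be the closure of $\R^D\setminus[0,L]^D$.

\begin{lemma}\label{lem:merge}
Let $\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_J$ be semialgebraic subsets of $\R^D$. Suppose that $J$ and all the numbers $\beta_0(E_t\cap Q_l)$ are at most $L^{\OO(1)}$, and that the following hold.
\begin{enumerate}
\item[(i)] Machine $l$ knows every $E_t\cap Q_l$. The sets $E_t\cap Q_0$ are public, and so are the sets $E_t\cap F$ for all facets $F$ of the cubes.
\item[(ii)] For each $l\ge1$ there is a public set of levels $\mathcal T_l$ with this property: if $t\notin\mathcal T_l$, then either $E_t\cap Q_l=E_{t-1}\cap Q_l$, or the sets $E_{t'}\cap Q_l$ are public for all $t'\le t$.
\end{enumerate}
Then the machines can output the exact $H_0$ diagram of $(E_t)$ after posting
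\[
\OO(\log L)\sum_{l=1}^m\ \sum_{t\in\mathcal T_l}\ \sum_{F\text{ a facet of }Q_l}\beta_0(E_t\cap F)\quad\text{bits.}
\]
\end{lemma}

\begin{proof}
A \textit{seed} is a component of some $E_t\cap Q_l$ that does not meet $E_{t-1}$. Label it $(t,l,i)$, where $i$ numbers these components by a fixed rule. Order the seeds lexicographically, and call earlier seeds older. Every component of $E_t\cap Q_l$ contains a seed, and we name it by its oldest one. A name takes $\OO(\log L)$ bits.

For each $t\in\mathcal T_l$ and each component of $E_t\cap F$ on a facet $F$ of $Q_l$, machine $l$ posts the name of the component of $E_t\cap Q_l$ that contains it. By (ii), the corresponding names at all other levels are then public too.

The components of $E_t$ are obtained by joining two local components whenever they contain the same component of some $E_t\cap F$. Thus each machine can find, for each of its seeds and each level, the oldest seed in the same component of $E_t$. By the elder rule \citep{EH}, a seed born at $t$ dies at the first level $t'\ge t$ at which that component contains an older seed, with $t'=\infty$ if there is none. Its machine outputs $(t,t')$ if $t'>t$. Machine $1$ handles the seeds in $Q_0$.
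\end{proof}

We will also use Alexander duality. For a compact polyhedron $G\subset\R^D$, the dual of $H_{D-1}(G)$ is naturally isomorphic to $\widetilde H_0(\R^D\setminus G)$. So the $H_{D-1}$ diagram of an increasing sequence of polyhedra is obtained from the $H_0$ diagram of their complements, taken in reverse order. One exchanges births and deaths, and drops the point of the unbounded component.

\subsection{Components and \v{C}ech voids}

\begin{proposition}\label{prop:cech}
For $k\in\{0,D-1\}$, the \v{C}ech diagram can be output with error $\OO(1)$ at cost $\OO(qL^{D-1}\log L)$. The same holds for the VR diagram with $k=0$.
\end{proposition}

\begin{proof}
The two filtrations have the same edges, so the second claim follows from the first.

For each lattice vertex on $\partial Q_l$, machine $l$ posts a nearest point of $Y_l$, if $Y_l$ is nonempty. This takes $\OO(m\rho^{D-1}\log L)=\OO(qL^{D-1}\log L)$ bits. Let $Y'$ be the set of posted points. For a lattice vertex $v$, put $g(v)=\dist(v,Y')$ if $v$ lies on the boundary of a cube, and $g(v)=\dist(v,Y'\cup Y_l)$ if $v$ is interior to $Q_l$. Then
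\[
\dist(v,Y)\le g(v)\le\dist(v,Y)+2\sqrt D.
\]
To see the second inequality, let $y\in Y_{l'}$ be nearest to $v$. If $v$ is interior to $Q_{l'}$, then $g(v)=|v-y|$. Otherwise the segment $vy$ passes within $\sqrt D$ of a lattice vertex $v'\in\partial Q_{l'}$. The point posted for $v'$ is within $|v-v'|+|v'-y|\le|v-y|+2\sqrt D$ of $v$.

Extend $g$ linearly over a fixed triangulation of the unit cells that has no new vertices. Then $g$ is within $\OO(1)$ of $\dist(\cdot,Y)$ on $[0,L]^D$. Intersecting the balls around the data with $[0,L]^D$ does not change their nerve, because projection onto the cube does not increase distances to the data. By stability, the sets $G_t=\{x\in[0,L]^D:g(x)\le t\}$ give the \v{C}ech diagram with error $\OO(1)$, after the levels are doubled.

Apply Lemma~\ref{lem:merge} to the sets $G_t$ if $k=0$, and to their complements in reverse order if $k=D-1$. Condition (i) holds by the definition of $g$. Since $g$ varies by $\OO(\rho)$ on $Q_l$, we can take for $\mathcal T_l$ an interval of $\OO(\rho)$ levels, which machine $l$ posts.

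A component of $E_t\cap F$ is either all of $F$, or it contains a vertex joined by an edge in $F$ to a vertex outside $E_t$. The function $g$ varies by $\OO(1)$ along an edge, so each edge has exactly one endpoint in $E_t$ at only $\OO(1)$ levels. Hence
\[
\sum_{t\in\mathcal T_l}\beta_0(E_t\cap F)=\OO(\rho+\rho^{D-1})=\OO(\rho^{D-1}).
\]
Summing over all facets gives the result.
\end{proof}

\subsection{Vietoris--Rips loops in the plane}

Let $D=2$. The \textit{shadow} $S_t(Y)$ is the union of the convex hulls of the simplices of $\VR_t(Y)$. Chambers, de Silva, Erickson and Ghrist \citep{CSEG} prove that the projection $\VR_t(Y)\to S_t(Y)$ induces a bijection on components and isomorphisms on fundamental groups. It commutes with the inclusions, so the shadows have the same $H_1$ diagram as the VR filtration. Planar duality has been used for a sequential algorithm in \citep{CDT}. Here the difficulty is that long edges cross the walls, so points far from a wall can affect the shadow on it.

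A \textit{wall} is one of the $2(q+1)$ lines that contain the sides of the squares. No data point lies on a wall. Call $y\in Y$ \textit{$R$-free} if some closed circular sector with apex $y$, opening $10^\circ$ and radius $R$ contains no other point of $Y$. For a wall $W$, let
\[
Y_W=\{y\in Y:\ y\text{ is }(\dist(y,W)/20)\text{-free}\}.
\]

\begin{lemma}\label{lem:few}
$|Y_W|=\OO(L\log L)$.
\end{lemma}

\begin{proof}
For $j\ge-1$ with $2^j\le L$, consider the points of $Y_W$ with $2^j\le\dist(y,W)<2^{j+1}$. Cover them by $\OO(L/2^j)$ boxes of diameter at most $2^j/20$. Every sector of opening $10^\circ$ contains a sector from one of $72$ fixed orientations of opening $5^\circ$.

Suppose that two points in the same box have empty sectors with the same fixed orientation. Neither lies in the sector of the other, and they are at distance at least $1$. So their projections perpendicular to the axis of the sector differ by at least $\sin2.5^\circ$. Each box therefore contains $\OO(2^j)$ points of $Y_W$. Sum over the boxes and over $j$.
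\end{proof}

\begin{lemma}\label{lem:free}
Every $x\in S_t(Y)\setminus Y$ lies in the convex hull of a simplex $\sigma\in\VR_t(Y)$ whose vertices are all $(\diam\sigma/20)$-free.
\end{lemma}

\begin{proof}
Let $d$ be the least diameter of a subset of $Y$ whose convex hull contains $x$, so that $0<d<t$. Consider the probability vectors $\lambda$ on $Y$ with barycenter $x$ and support of diameter at most $d$. Choose one that minimizes $\sum_v\lambda_v|v|^2$, and let $\sigma$ be its support. Then $\diam\sigma=d$. Fix $y\in\sigma$, and put
\[
\tau=\sigma\cup\{z\in Y:\ |z-y|\le d/20,\ |z-v|\le d\text{ for all }v\in\sigma\}.
\]
Since $\diam\tau\le d$, the vector $\lambda$ is optimal among all probability vectors on $\tau$ with barycenter $x$. By linear programming duality, there is an affine function $h$ with $h(v)\le|v|^2$ on $\tau$, with equality on $\sigma$. So the open disc $\Delta=\{z:|z|^2<h(z)\}$ contains no point of $\tau$ and has $\sigma$ on its boundary. Its radius is at least $d/2$.

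Call $v\in\sigma$ \textit{far} if $|v-y|>0.9d$. Two far vertices subtend an angle at $y$ whose cosine is at least $1-1/(2\cdot0.9^2)$, so the angle is less than $68^\circ$. Let $n_0$ be the inward normal of $\Delta$ at $y$. Let $u$ be the direction from $y$ to a far vertex, or $u=n_0$ if there is none. The angle between $u$ and $n_0$ is at most $90^\circ$.

Rotate $u$ towards $n_0$, in either sense if $u=n_0$, through the angles from $5^\circ$ to $15^\circ$. Each resulting direction makes an angle of at most $85^\circ$ with $n_0$, and of less than $83^\circ$ with the direction to any far vertex. Let $z\ne y$ lie in the sector of radius $d/20$ formed by these directions.
\begin{itemize}
\item Since $d/20<d\cos85^\circ$, we have $z\in\Delta$.
\item Since $d/20<1.8d\cos83^\circ$, the point $z$ is closer than $y$ to every far vertex.
\item The point $z$ is within $0.95d$ of every other vertex of $\sigma$.
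\end{itemize}
If $z$ were in $Y$, it would lie in $\tau\cap\Delta$, which is empty. So $y$ is $(d/20)$-free.
\end{proof}

If the convex hull of such a simplex $\sigma$ meets a wall $W$, then its vertices are within $\diam\sigma$ of $W$, and so $\sigma\subseteq Y_W$. If it meets no wall, then $\sigma$ lies in one square. Therefore, for any $Y'\subseteq Y$ that contains all the sets $Y_W$,
\begin{equation}\label{eq:shadow}
S_t(Y)=S_t(Y')\cup\bigcup_lS_t(Y_l),\qquad S_t(Y)\cap W=S_t(Y_W)\cap W.
\end{equation}

\begin{lemma}\label{lem:wall}
For every wall $W$, we have $\sum_{t=1}^{2\rho}\beta_0(S_t(Y)\cap W)=\OO(L\log L)$.
\end{lemma}

\begin{proof}
In this proof, an \textit{edge} is a segment between two points of $Y_W$ on opposite sides of $W$. Orient all edges from the same side, and divide their directions into three classes of angular width $60^\circ$. Order the edges by length, breaking ties arbitrarily. By \eqref{eq:shadow}, every component of $S_t(Y)\cap W$ contains the crossing point of an edge shorter than $t$. Call the first such edge the \textit{leader} of the component.

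Let $e=ab$ and an earlier edge $e'=a'b'$ belong to the same class, and let them cross $W$ at $o$ and $o'$. Put $h=|o-o'|$. We claim that $o$ and $o'$ are in the same component of $S_t(Y)\cap W$ if $t>|e|+h$, and also if $t>|e|$ and $a=a'$.

Two vectors at an angle of at most $60^\circ$ differ by at most the length of the longer one. If $a=a'$, this gives $|b-b'|\le|e|$, and the triangle $abb'$ proves the claim. In general, applying it to $a-o$ and $a'-o'$ gives $|a-a'|\le|e|+h$. Likewise $|b-b'|\le|e|+h$. The triangle inequality gives
\[
|a-b'|+|a'-b|\le|e|+|e'|+2h,
\]
so one of the two terms, say $|a-b'|$, is at most $|e|+h$. Then $\{a,b,b'\}$ and $\{a,a',b'\}$ are simplices at scale $t$. Their hulls meet $W$ in segments that contain $o$ and $o'$ respectively, and both contain the crossing point of $ab'$. The other case is symmetric, and the claim follows.

For an integer $h\ge0$, let $n_h$ be the number of edges that are leaders at more than $h$ integer levels. By the claim, a leader is the first edge of its class at its initial vertex, so $n_0\le3|Y_W|$. For $h\ge1$, an edge $e$ counted by $n_h$ is a leader at some level $t>|e|+h$. So no earlier edge of its class crosses $W$ within distance $h$ of it, and $n_h\le3(L/h+1)$. The sum in the lemma is at most $\sum_{h=0}^{2\rho}n_h$, which is $\OO(L\log L)$ by Lemma~\ref{lem:few}.
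\end{proof}

\begin{proposition}\label{prop:planar}
For $D=2$, the VR diagram of degree one can be output with error $\OO(1)$ at cost $\OO(qL\log^2L)$.
\end{proposition}

\begin{proof}
Machine $l$ posts each $y\in Y_l$ that belongs to $Y_W$ for a wall $W$ nearest to $y$. It can decide this alone, since the relevant sectors lie inside $Q_l$. It also posts the $\OO(\rho)$ vertices of $\conv Y_l$. A point that is free for some radius is free for every smaller radius, so the posted set $Y'$ contains all the sets $Y_W$. By Lemma~\ref{lem:few}, it has $\OO(qL\log L)$ points, and posting it takes $\OO(qL\log^2L)$ bits.

Apply Lemma~\ref{lem:merge} to the sets $\R^2\setminus S_t(Y)$, for $t=2L,2L-1,\dots,1$. They are unions of cells of an arrangement of $L^{\OO(1)}$ segments and points. Condition (i) follows from \eqref{eq:shadow}. For $t\ge2\rho$ we have $S_t(Y_l)=\conv Y_l\subseteq S_t(Y')$, so $S_t(Y)=S_t(Y')$ is public. Hence (ii) holds when $\mathcal T_l$ consists of the levels $t\le2\rho$.

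At level $t$, the complement of the shadow has at most $\beta_0(S_t(Y)\cap W)+q$ components in total on the $q$ facets along a wall $W$. By Lemma~\ref{lem:wall}, the merge therefore takes
\[
\OO\big(q\,(L\log L+q\rho)\log L\big)=\OO(qL\log^2L)
\]
bits. Alexander duality and the theorem of \citep{CSEG} convert its output into the required diagram.
\end{proof}

Since $q=m^{1/D}$ and $L=\Theta(1/\delta)$, Propositions~\ref{prop:cech} and~\ref{prop:planar} give the upper bound in Theorem~\ref{thm:main}(a). This completes the proof of Theorem~\ref{thm:main}.

\end{document}
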